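# For logistic probes, the memorization gap is linear in the complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bansal, Kaplun and Barak studied classifiers that fit a simple head on a self-supervised representation of the same training data. Their main theorem bounds the *memorization gap* of such a classifier by $O(\sqrt{C/n}\,/\eta)$, where $C$ is the complexity of the head, $n$ is the sample size and $\eta$ is the rate of injected label noise.

We prove a bound of $O(C/(\eta n))$ for heads built from ridge-regularized logistic units with randomized thresholds. Here $C$ is a log-determinant, at most the number of parameters of the head times a logarithm. The bound holds for every representation, labeling and positive penalty, with no margin or distributional assumption. It follows from a new deterministic leave-one-out inequality for logistic regression. For arbitrary heads, we improve the factor $1/\eta$ in the original theorem to $1/\sqrt\eta$. Both bounds are tight up to absolute constants.

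## 1 Introduction

A widely used recipe for classification learns a representation without labels, freezes it, and fits a small head to the labels. Bansal, Kaplun and Barak (2021), henceforth BKB, call such procedures *Self-Supervised + Simple* (SSS). When both stages use the same data, the representation may memorize the training set, so a small head does not by itself guarantee generalization.

BKB approach this problem by corrupting an $\eta$ fraction of the training labels. They split the generalization gap into three parts. The *robustness gap* is the training accuracy lost to the noise. The *rationality gap* is the advantage of a mislabeled training point over a test point. The *memorization gap* is the advantage of a typical training point over a mislabeled one. The first two are usually small in their experiments, and their main theorem controls the third:

$$\text{Memorization gap}\le \frac1\eta\sqrt{\frac{\mathsf C^{\rm dc}}{2n}}. \tag{1}$$

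Here $\mathsf C^{\rm dc}$ is at most the description length of the head.

Their measurements suggest that a faster rate is possible. Seven of their ImageNet models were evaluated with and without tenfold augmentation. In each case the memorization gap fell by a factor between 7 and 11, whereas a square-root law at fixed complexity predicts about 3. We determine the optimal form of (1), and show that logistic heads obey a linear law.

**Our results.**

1. For every SSS algorithm, the right-hand side of (1) can be multiplied by $\sqrt{\eta(1-\eta)}$ (Theorem I). With BKB's own estimates of $\mathsf C^{\rm dc}$, their ImageNet generalization bounds of 47–48% drop below 11%.

2. Our main result (Theorem II) is that the memorization gap of a *logistic probe* is $O(C/(\eta n))$. This rate is the square of the best general one. Logistic probes include binary logistic regression, one-versus-rest heads and hierarchical softmax, each with a randomized decision rule. For one-versus-rest heads, the rate also holds for most fixed choices of thresholds (Corollary 5.1).

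3. Both bounds are tight up to absolute constants (Theorem III).

4. For logistic probes, we also bound the generalization gap without a robustness assumption, and identify the rationality gap up to $O(C/(\eta n))$ (Section 5).

Some restriction on the head is necessary in Theorem II. By Theorem III, even logistic regression thresholded at exactly $1/2$ can have a square-root gap. The multinomial softmax is not a logistic probe in our sense. For it we prove only the exponent $3/4$, with a factor depending on the size of the logits (Proposition 5.2).

### 1.1 Related work

We know of no earlier improvement of (1). Garg et al. (2021) also use random labels to certify generalization, but bound a different quantity. Information-theoretic generalization bounds (Xu and Raginsky, 2017; Steinke and Zakynthinou, 2020) have been extended to unbalanced random splits by Tang and Liu (2023) and Lu et al. (2026). Theorem I is an elementary application of the methods of this literature. Arguments that use only the description length cannot give Theorem II, by Theorem III(a).

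Classically, the influence of an observation on its own fitted value is measured by its leverage, and leverages sum to at most the dimension. This is exact for least squares and a local approximation for logistic regression (Pregibon, 1981; Efron, 2004). The closest result to ours is due to Mourtada and Gaïffas (2022). In analyzing their sample minmax predictor on i.i.d. data, they bound the expected effect of a label flip on the fitted probability by an effective dimension divided by $n$. In our normalization they need a penalty $\lambda\gtrsim R^2$, where $R$ bounds the feature norms, so that one example moves each logit by $O(1)$. Uniform stability (Bousquet and Elisseeff, 2002) gives $O(R^2/\lambda)$. Our inequality permits arbitrarily large logit changes, holds for each data set, and depends on $R^2/\lambda$ only logarithmically.

Our proof borrows three tools:

- self-concordance of the logistic loss (Bach, 2010), in the form used by Faury et al. (2020);
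- the log-determinant potential (see Abbasi-Yadkori et al., 2011);
- down-weighting of high-leverage points (Cohen et al., 2015; He et al., 2022).

The new step is to run the potential over the examples in decreasing order of their fitted residuals. In that order, one sequence of matrices controls all the leave-one-out problems.

### 1.2 Paper organization

Section 2 states the results. Sections 3 and 4 prove Theorems I and II. Section 5 gives consequences for the three gaps, Section 6 proves the lower bounds, and Section 7 lists open questions. Appendix A treats the softmax.

### Notation

Logarithms are natural, $x_+=\max(x,0)$, and $\sigma(t)=1/(1+e^{-t})$. Bold letters denote $n$-tuples. The label set $\mathcal Y$ has $k\ge2$ elements. We write $A\preceq B$ when $B-A$ is positive semidefinite.

## 2 Formal statement of results

A training set $(\boldsymbol x,\boldsymbol y)$ is drawn from an arbitrary distribution on $(\mathcal X\times\mathcal Y)^n$. An *SSS algorithm* $T=(T_{\rm pre},T_{\rm fit})$ computes a representation $r=T_{\rm pre}(\boldsymbol x)$, sets $r_i=r(x_i)$, fits $g=T_{\rm fit}(\boldsymbol r,\boldsymbol y)$, and outputs $g\circ r$. Its expected training and test accuracies are $\mathsf{Train}$ and $\mathsf{Test}$.

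In the *$\eta$-noisy experiment*, for $0<\eta<1$, each label is independently replaced with probability $\eta$ by a uniformly random different label. The head $g$ is fitted to the resulting labels $\tilde{\boldsymbol y}$. Let $B_i=\mathbb 1[\tilde y_i\ne y_i]$ and $Z_i=\mathbb 1[g(r_i)=y_i]$, and define

$$\mathsf{Train}(\eta)=\frac1n\sum_i\mathbb E Z_i,\qquad \mathsf{NTrain}(\eta)=\frac1n\sum_i\mathbb E[Z_i\mid B_i=1].$$

BKB's *RRM bound* is

$$\mathsf{Train}-\mathsf{Test}\le\underbrace{[\mathsf{Train}-\mathsf{Train}(\eta)]_+}_{\text{robustness gap}}+\underbrace{[\mathsf{NTrain}(\eta)-\mathsf{Test}]_+}_{\text{rationality gap}}+\underbrace{[\mathsf{Train}(\eta)-\mathsf{NTrain}(\eta)]_+}_{\text{memorization gap }\mathsf{Mem}(T)}.$$

We will use the identity

$$\mathsf{Train}(\eta)-\mathsf{NTrain}(\eta)=\frac{1-\eta}{n}\sum_i\big(\mathbb E[Z_i\mid B_i=0]-\mathbb E[Z_i\mid B_i=1]\big).\tag{2}$$

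The complexity measures in the following theorems are defined in Section 2.1.

**Theorem I (Arbitrary heads).** *For every SSS algorithm, training distribution and $\eta\in(0,1)$,*

$$\mathsf{Mem}(T)\le\sqrt{\frac{(1-\eta)\,\mathsf C^{\rm dc}}{2\eta n}}.$$

BKB describe their noise as resampling from all $k$ labels with probability $\eta_0$, while their proof treats $\eta_0$ as the corruption probability. Resampling is our experiment with $\eta=\eta_0(1-1/k)$. Then $(1-\eta)/\eta\le(2-\eta_0)/\eta_0\le\eta_0^{-2}$, so Theorem I implies (1) under either reading.

We describe multiclass heads using the codes of Allwein et al. (2000).

**Definition 2.1 (Logistic probe).** Let the representation take values in $\mathbb R^d$, with any bias included as a constant feature. Fix $\lambda>0$ and a code $\chi:\mathcal Y\to\{-1,0,1\}^m$. Given labels $\tilde{\boldsymbol y}$, a *logistic probe* fits $m$ units

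$$w_c=\arg\min_w\ \sum_{j=1}^n\ln\big(1+e^{-\chi_c(\tilde y_j)\langle w,r_j\rangle}\big)+\frac\lambda2\|w\|^2,\qquad c\in[m].$$

It sets $\pi(r)=(\sigma(\langle w_c,r\rangle))_{c\in[m]}$ and outputs $g(r)=\phi_U(\pi(r))$. Here $\phi_U:[0,1]^m\to\mathcal Y$ is a decoder whose seed $U$ is drawn once, independently of everything else. The probe is *$\kappa$-smooth* if, for each $y$, the map $\pi\mapsto\Pr_U[\phi_U(\pi)=y]$ is $\kappa$-Lipschitz in the $\ell_1$ norm.

The main examples are the following.

- *Binary logistic regression with a random threshold.* Take $\mathcal Y=\{\pm1\}$, $m=1$ and $\chi(y)=y$. Predict $+1$ when $\pi>U$, with $U$ uniform on $[0,1]$. The output is a halfspace, and $\kappa=1$.
- *One-versus-rest.* Take $m=k$, with $\chi_c(y)=1$ if $c=y$ and $-1$ otherwise. Predict $\arg\max_c(\pi_c+U_c)$, with $U$ uniform on $[0,\gamma]^k$. The laws of $\pi+U$ and $\pi'+U$ are within total variation distance $\|\pi-\pi'\|_1/\gamma$, so $\kappa=1/\gamma$.
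- *Hierarchical softmax.* Place a unit at each internal node of a binary tree whose leaves are the labels, and sample a path from the root. Coupling the choices at each node gives $\kappa=1$.

**Theorem II (Linear memorization bound).** *Let $T_{\rm pre}$ be arbitrary and let $T_{\rm fit}$ be a $\kappa$-smooth logistic probe. For every training distribution and $\eta\in(0,1)$,*

$$\mathsf{Mem}(T)\le\frac{6\kappa\,\mathsf C^{\rm ld}_\eta}{\eta n}.$$

*If $\|r_i\|\le R$ for all $i$, then $\mathsf C^{\rm ld}_\eta\le md\,\ln\big(1+\frac{\eta nR^2}{4\lambda d}\big)$.*

**Theorem III (Tightness).** *Let $k=2$, $0<\eta\le1/2$ and $\lambda>0$.*

*(a) Suppose $n=dN$, with $N$ even and $N\eta(1-\eta)\ge1$. There is a training set on which logistic regression with the fixed threshold $1/2$ has*
$$\mathsf C^{\rm dc}\le\mathsf C^{\rm mdl}\le d\ln2\qquad\text{and}\qquad\mathsf{Mem}\ge\frac14\sqrt{\frac{(1-\eta)d}{\eta n}}.$$

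*(b) For every $1\le d\le n$, there is a training set on which logistic regression with a random threshold has*
$$\mathsf{Mem}\ge\frac d{16n}\ge\frac{\mathsf C^{\rm ld}_\eta}{4\eta n}.$$

*(c) If $3$ divides $d$ and $n\ge d\lceil1/\eta\rceil/3$, there is a training set in $\mathbb R^d$ on which the probe of part (b) has*
$$\mathsf C^{\rm ld}_\eta=O(d\ln(1/\eta))\qquad\text{and}\qquad\mathsf{Mem}\ge\frac d{48\eta n}.$$

Thus Theorem I is tight within a factor $2.4$, and Theorem II within a factor $24$. Part (c) shows that the factor $1/\eta$ is also needed when complexity is measured by the number of parameters.

### 2.1 Complexity measures

**Definition 2.2.** Each of the following is defined for fixed $(\boldsymbol r,\boldsymbol y)$ and then averaged over $(\boldsymbol r,\boldsymbol y)$.

- The *description length* is the entropy $\mathsf C^{\rm mdl}=H(g)$ in the noisy experiment.
- The *deviation complexity* is $\mathsf C^{\rm dc}=n\,I(g(r_i)-y_i\,;\,\tilde y_i-y_i)$, where $i$ is uniform in $[n]$ and subtraction is modulo $k$.
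- The *log-determinant complexity* of a logistic probe, for $0<\eta\le1$, is
$$\mathsf C^{\rm ld}_\eta=m\ln\det\Big(I+\frac\eta{4\lambda}\sum_ir_ir_i^\top\Big).$$

The first two measures are from BKB, who prove $\mathsf C^{\rm dc}\le\mathsf C^{\rm mdl}$. Log-determinants of the third kind measure coding cost in Bayesian prediction (Kakade et al., 2005). We do not claim an inequality between $\mathsf C^{\rm ld}_\eta$ and the other two. Like the number of bits in a stored head, it is at most the parameter count times a logarithmic factor. It does not depend on the complexity of the network computing $r$, and it can be evaluated without running a noisy experiment.

The bound on $\mathsf C^{\rm ld}_\eta$ in Theorem II is the AM–GM inequality for the eigenvalues. We also use the following consequence of concavity:

$$a\ln(1+x)\le\ln(1+ax)\qquad(0\le a\le1,\ x\ge0).\tag{3}$$

Applied to each eigenvalue, it gives $\mathsf C^{\rm ld}_1\le\mathsf C^{\rm ld}_\eta/\eta$.

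## 3 Proof of Theorem I

BKB apply Pinsker's inequality to a joint distribution. We apply it to the two conditional distributions instead.

Fix $(\boldsymbol r,\boldsymbol y)$, draw $i$ uniformly, and put $Z=Z_i$ and $B=B_i$. Let $G=\mathbb EZ-\mathbb E[Z\mid B=1]$. Since $\Pr[B=1]=\eta$, we have $\mathbb E[Z\mid B=0]-\mathbb EZ=\eta G/(1-\eta)$. Therefore

$$\begin{aligned}I(Z;B)&=\eta\,\mathrm{KL}(P_{Z|B=1}\|P_Z)+(1-\eta)\,\mathrm{KL}(P_{Z|B=0}\|P_Z)\\&\ge2\eta G^2+\frac{2\eta^2G^2}{1-\eta}=\frac{2\eta G^2}{1-\eta}.\end{aligned}$$

The variables $Z$ and $B$ are functions of $g(r_i)-y_i$ and $\tilde y_i-y_i$, respectively. Data processing and averaging over $(\boldsymbol r,\boldsymbol y)$ give $\mathbb EG^2\le(1-\eta)\mathsf C^{\rm dc}/(2\eta n)$. Finally, $B$ is independent of $(\boldsymbol r,\boldsymbol y)$, so $\mathsf{Mem}(T)=(\mathbb EG)_+\le\sqrt{\mathbb EG^2}$. ∎

## 4 Proof of Theorem II

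We first bound the total amount by which examples raise their own fitted probabilities. This needs two standard facts.

**Lemma 4.1.** *For all real $t$ and $\delta$,*

$$\delta\,\big(\sigma(t)-\sigma(t-\delta)\big)\ge\sigma'(t)\,\frac{\delta^2}{1+|\delta|}.$$

*If $\delta\ge0$, then also $\sigma(t)-\sigma(t-\delta)\le\sigma(t)(1-e^{-\delta})$.*

*Proof.* Since $|\sigma''|\le\sigma'$, we have $\sigma'(t+s)\ge\sigma'(t)e^{-|s|}$. Integrating gives
$$|\sigma(t)-\sigma(t-\delta)|\ge\sigma'(t)(1-e^{-|\delta|})\ge\sigma'(t)\frac{|\delta|}{1+|\delta|},$$
and $\sigma(t)-\sigma(t-\delta)$ has the sign of $\delta$. The second claim follows from $(\ln\sigma)'\le1$. ∎

**Theorem 4.2 (Leave-one-out inequality).** *Let $z_1,\dots,z_n\in\mathbb R^d$ and $\lambda>0$ be arbitrary. Let $w$ minimize*
$$\sum_j\ln(1+e^{-\langle z_j,w\rangle})+\frac\lambda2\|w\|^2,$$
*and let $w^{-i}$ minimize the same objective without its $i$-th term. Put $q_i=\sigma(\langle z_i,w\rangle)$ and $q_i^-=\sigma(\langle z_i,w^{-i}\rangle)$. Then $q_i\ge q_i^-$ for all $i$, and for every $S\subseteq[n]$,*

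$$\sum_{i\in S}(q_i-q_i^-)\le3\ln\det\Big(I+\frac1{4\lambda}\sum_{i\in S}z_iz_i^\top\Big).$$

*Proof.* Write $t_j=\langle z_j,w\rangle$, and let $\rho_j=1-q_j>0$ be the residual of example $j$. Note that $\sigma'(t_j)=q_j\rho_j$.

**Step 1: an energy inequality.** Fix $i$, and put $v=w-w^{-i}$ and $\delta_j=\langle z_j,v\rangle$. The two optimality conditions are

$$\lambda w=\sum_j(1-\sigma(t_j))z_j,\qquad\lambda w^{-i}=\sum_{j\ne i}(1-\sigma(t_j-\delta_j))z_j.$$

Subtracting them and taking the inner product with $v$ gives

$$\lambda\|v\|^2+\sum_{j\ne i}\delta_j\big(\sigma(t_j)-\sigma(t_j-\delta_j)\big)=\rho_i\delta_i.$$

By Lemma 4.1,

$$\lambda\|v\|^2+\sum_{j\ne i}q_j\rho_j\frac{\delta_j^2}{1+|\delta_j|}\le\rho_i\delta_i.\tag{4}$$

In particular $\delta_i\ge0$, and the second part of the lemma gives

$$0\le q_i-q_i^-\le q_i(1-e^{-\delta_i}).\tag{5}$$

**Step 2: the potential.** Renumber the examples so that $S=\{1,\dots,s\}$ and $\rho_1\ge\dots\ge\rho_s$. Let $\alpha=2/5$ and $M_0=\lambda I$. For $j=1,\dots,s$, define

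$$h_j=\rho_j\,z_j^\top M_{j-1}^{-1}z_j,\qquad\beta_j=\min(1,\alpha/h_j),\qquad\omega_j=\beta_jq_j\rho_j,\qquad M_j=M_{j-1}+\omega_jz_jz_j^\top,$$

with $\beta_j=1$ if $h_j=0$. None of these quantities depends on which example is left out. By the matrix determinant lemma,

$$\frac{\det M_j}{\det M_{j-1}}=1+q_j\min(h_j,\alpha).\tag{6}$$

**Step 3: if $i\in S$ and $h_i\le\alpha$, then $\delta_i\le3h_i$.** Take $v$ and $\delta_j$ from Step 1 for this $i$. Put $M=M_{i-1}$, $u=M^{-1}z_i$ and $b_j=\langle z_j,u\rangle$. Then $\delta_i=u^\top Mv=A_1+A_2$, where

$$A_1=\lambda\langle u,v\rangle+\sum_{j<i}\omega_jb_j\frac{\delta_j}{1+|\delta_j|},\qquad A_2=\sum_{j<i}\omega_jb_j\frac{\delta_j|\delta_j|}{1+|\delta_j|}.$$

We have $\lambda\|u\|^2+\sum_{j<i}\omega_jb_j^2=u^\top Mu=h_i/\rho_i$. By Cauchy–Schwarz, the inequality $\omega_j\le q_j\rho_j$, and (4),

$$A_1^2\le\frac{h_i}{\rho_i}\Big(\lambda\|v\|^2+\sum_{j<i}\omega_j\frac{\delta_j^2}{(1+|\delta_j|)^2}\Big)\le h_i\delta_i.$$

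The term $A_2$ accounts for large logit changes, and it is here that the ordering matters. For $j<i$ we have $M_{j-1}\preceq M$ and $\rho_j\ge\rho_i$. Hence

$$b_j^2\le(z_j^\top M^{-1}z_j)(z_i^\top M^{-1}z_i)\le\frac{h_j}{\rho_j}\cdot\frac{h_i}{\rho_i}\le\frac{h_jh_i}{\rho_i^2}.$$

Since $\beta_j^2h_j\le\alpha$ and $h_i\le\alpha$, this gives $\beta_j|b_j|\le\alpha/\rho_i$. Using (4) again,

$$A_2\le\frac\alpha{\rho_i}\sum_{j<i}q_j\rho_j\frac{\delta_j^2}{1+|\delta_j|}\le\alpha\delta_i.$$

Thus $(1-\alpha)\delta_i\le\sqrt{h_i\delta_i}$, and so $\delta_i\le\frac{25}9h_i\le3h_i$.

**Step 4: summation.** We claim that for every $i\in S$,

$$1-e^{-\delta_i}\le3\ln\big(1+\min(h_i,\alpha)\big).$$

If $h_i>\alpha$, this holds because $3\ln(7/5)>1$. Otherwise it follows from Step 3 and the inequality $1-e^{-3h}\le3\ln(1+h)$ for $h\ge0$. To verify the latter, note that both sides vanish at $0$ and that $e^{-3h}\le1/(1+h)$.

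Combining the claim with (5), (3) and (6), we obtain

$$q_i-q_i^-\le3q_i\ln\big(1+\min(h_i,\alpha)\big)\le3\ln\frac{\det M_i}{\det M_{i-1}}.$$

The right-hand sides sum to $3\ln\det(M_s/\lambda)$. Since $\omega_j\le1/4$, we have $M_s\preceq\lambda I+\frac14\sum_{i\in S}z_iz_i^\top$, which completes the proof. ∎

We now return to the noisy experiment. Let $\pi^{-i}$ be the probe's output map when example $i$ is omitted from the fitting stage, with the representation unchanged. Define the *held-out accuracy*

$$\mathsf{Held}(\eta)=\frac1n\sum_i\Pr\big[\phi_U(\pi^{-i}(r_i))=y_i\big].$$

This is the accuracy on a point that was used in pre-training but withheld from the probe.

**Theorem 4.3 (Theorem II, restated and refined).** *For every SSS algorithm whose head is a $\kappa$-smooth logistic probe,*

$$|\mathsf{Train}(\eta)-\mathsf{Held}(\eta)|\le\frac{3\kappa\,\mathsf C^{\rm ld}_1}n,\qquad|\mathsf{NTrain}(\eta)-\mathsf{Held}(\eta)|\le\frac{3\kappa\,\mathsf C^{\rm ld}_\eta}{\eta n}.$$

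*The first inequality also holds at $\eta=0$. Consequently $\mathsf{Mem}(T)\le6\kappa\,\mathsf C^{\rm ld}_\eta/(\eta n)$.*

*Proof.* Let $L_i=\|\pi(r_i)-\pi^{-i}(r_i)\|_1$. Fix all the data, including the noise, and apply Theorem 4.2 to unit $c$ with $z_j=\chi_c(\tilde y_j)r_j$.

We have $|\pi_c(r_i)-\pi_c^{-i}(r_i)|=q_i-q_i^-$. When $\chi_c(\tilde y_i)=\pm1$, this follows from $\sigma(-t)=1-\sigma(t)$. When $\chi_c(\tilde y_i)=0$, the omitted term is constant and both sides vanish. Also $z_jz_j^\top\preceq r_jr_j^\top$. Summing over the units gives, for every $S\subseteq[n]$,

$$\sum_{i\in S}L_i\le3m\ln\det\Big(I+\frac1{4\lambda}\sum_{i\in S}r_ir_i^\top\Big).$$

This holds for each realization of the noise, so we may take $S=[n]$ or $S=\{i:B_i=1\}$. For the second choice we use the concavity of $\ln\det$ and $\mathbb E[B_i\mid\boldsymbol r,\boldsymbol y]=\eta$. The result is

$$\frac1n\sum_i\mathbb EL_i\le\frac{3\mathsf C^{\rm ld}_1}n,\qquad\frac1n\sum_i\mathbb E[L_i\mid B_i=1]=\frac1{\eta n}\mathbb E\sum_iB_iL_i\le\frac{3\mathsf C^{\rm ld}_\eta}{\eta n}.\tag{7}$$

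By smoothness, replacing $\pi(r_i)$ with $\pi^{-i}(r_i)$ changes the probability over $U$ of predicting $y_i$ by at most $\kappa L_i$. This proves the first inequality.

The triple $(\pi^{-i}(r_i),y_i,U)$ is independent of $B_i$, because pre-training does not see labels. Conditioning on $B_i=1$ therefore leaves the $i$-th term of $\mathsf{Held}(\eta)$ unchanged, which proves the second inequality.

Adding the two inequalities and using $\mathsf C^{\rm ld}_1\le\mathsf C^{\rm ld}_\eta/\eta$ bounds $\mathsf{Mem}(T)$. ∎

## 5 The three gaps

**The robustness gap.** Suppose that the robustness gap is $O(\eta)$ and that the relevant complexity is at most $C\ll n$. Optimizing $\eta$ in (1) bounds the sum of the robustness and memorization gaps by $O((C/n)^{1/4})$. Theorem I improves the exponent to $1/3$, and Theorem II, for fixed $\kappa$, to $1/2$.

For logistic probes we can also avoid the robustness gap altogether. Theorem 4.3 at $\eta=0$ gives

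$$\big|(\mathsf{Train}-\mathsf{Test})-(\mathsf{Held}(0)-\mathsf{Test})\big|\le\frac{3\kappa\,\mathsf C^{\rm ld}_1}n.$$

Up to this error, the generalization gap equals the advantage that a point used only in pre-training has over a test point. When $\kappa\,\mathsf C^{\rm ld}_1\ll n$, smallness of this noise-free analogue of the rationality gap is necessary and sufficient for generalization.

**The rationality gap.** BKB note the absence of rigorous bounds on this gap. By Theorem 4.3, for a logistic probe it lies within $3\kappa\,\mathsf C^{\rm ld}_\eta/(\eta n)$ of $[\mathsf{Held}(\eta)-\mathsf{Test}]_+$. A point's own wrong label therefore contributes little. The remaining term cannot be bounded without an assumption on pre-training, as shown by BKB's example of a representation that vanishes outside the training set.

**The memorization gap.** Theorem II also yields bounds for deterministic classifiers. Consider the one-versus-rest probe with a fixed offset $u\in\mathbb R^k$. Let $T_u$ be the algorithm that predicts $\arg\max_c(\pi_c+u_c)$, breaking ties by smallest index. Then $T_0$ is the usual one-versus-rest classifier.

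**Corollary 5.1 (Fixed thresholds).** *Let $\gamma,\varepsilon>0$.*

*(i) For all but an $\varepsilon$ fraction of the offsets $u\in[0,\gamma]^k$,*
$$\mathsf{Mem}(T_u)\le\frac{6\,\mathsf C^{\rm ld}_\eta}{\varepsilon\gamma\eta n}.$$

*(ii) Let $\mathsf{Tie}(\gamma)$ be the probability, in the noisy experiment with uniform $i$, that the two largest entries of $\pi(r_i)$ differ by at most $\gamma$. Then*
$$\mathsf{Mem}(T_0)\le\mathsf{Tie}(\gamma)+\frac{6\,\mathsf C^{\rm ld}_\eta}{\gamma\eta n}.$$

*Proof.* Fix all noisy labels other than the $i$-th, and let $\pi^{(a)}$ be the value of $\pi(r_i)$ when $\tilde y_i=a$. Let $b$ be a uniformly random label different from $y_i$.

(i) By the inequality $q_i\ge q_i^-$ in Theorem 4.2, passing from $\pi^{(y_i)}$ to $\pi^{(b)}$ can only lower coordinate $y_i$ and raise coordinate $b$. The other coordinates are unchanged. Hence (2) is nonnegative for every $u$. Its average over $u$ is the gap of the randomized probe, which has $\kappa=1/\gamma$. Apply Theorem II and Markov's inequality.

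(ii) The two predictions can differ only if the top two entries of $\pi^{(y_i)}$ are within $\gamma$, or if $\|\pi^{(y_i)}-\pi^{(b)}\|_1>\gamma$. The first event contributes at most $\mathsf{Tie}(\gamma)$ to (2). For the second, the triangle inequality through $\pi^{-i}(r_i)$ gives

$$(1-\eta)\,\mathbb E\|\pi^{(y_i)}-\pi^{(b)}\|_1\le\mathbb EL_i+\mathbb E[L_i\mid B_i=1].$$

Markov's inequality, (7) and $\mathsf C^{\rm ld}_1\le\mathsf C^{\rm ld}_\eta/\eta$ finish the proof. ∎

For the multinomial softmax we have a weaker result, proved in Appendix A.

**Proposition 5.2 (Softmax).** *Suppose $\|r_i\|\le R$ for all $i$. Let $W\in\mathbb R^{k\times d}$ minimize*
$$-\sum_j\ln\operatorname{softmax}(Wr_j)_{\tilde y_j}+\frac\lambda2\|W\|_F^2,$$
*and let the head sample its prediction from $\operatorname{softmax}(Wr)$. Put*
$$\bar\theta^2=\frac1{nk}\mathbb E\sum_i\|Wr_i\|^2,\qquad C=kd\ln\Big(e+2nR\sqrt{2n\ln(k)/\lambda}\Big).$$
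*Then*
$$\mathsf{Mem}(T)\le\frac{\bar\theta^{1/2}}{\eta^{1/4}}\Big(\frac Cn\Big)^{3/4}+\frac{4C}{\eta n}.$$

## 6 Both bounds are tight

We now prove Theorem III. In each construction $\mathcal Y=\{\pm1\}$, the training set is fixed, and the representation is the identity. The examples form blocks in mutually orthogonal subspaces, so the logistic objective separates over the blocks.

**Proof of (a).** Take the representation space to be $\{e_1,\dots,e_d\}$. There are $2^d$ classifiers on this space, so $\mathsf C^{\rm mdl}\le d\ln2$. Each block consists of $N$ copies of one basis vector, half with each label.

Within a block, let $D=\sum_jy_jB_j$. The noisy labels sum to $-2D$. By differentiating the objective at zero, the fitted weight has the sign of this sum. The common prediction $p\in\{\pm1\}$ on the block therefore satisfies $pD=-|D|$. Since $Z_j=(1+py_j)/2$, the block contributes

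$$\mathbb E\sum_j(1-B_j/\eta)Z_j=\frac{\mathbb E|D|}{2\eta}$$

to $n(\mathsf{Train}(\eta)-\mathsf{NTrain}(\eta))$.

Pairing opposite labels writes $D$ as a sum of independent symmetric variables in $\{-1,0,1\}$. Its variance is $\nu=N\eta(1-\eta)\ge1$, so $\mathbb ED^4\le3\nu^2+\nu\le4\nu^2$. Hölder's inequality gives

$$\mathbb E|D|\ge\frac{\nu^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac{\sqrt\nu}2.$$

Summing over the blocks, $\mathsf{Mem}\ge d\sqrt\nu/(4\eta n)=\frac14\sqrt{(1-\eta)d/(\eta n)}$. ∎

**Proof of (b).** Let $r_i=\sqrt\lambda\,e_i$ for $i\le d$ and $r_i=0$ otherwise. For $i\le d$, the margin $t=\tilde y_i\langle w,r_i\rangle$ satisfies $t+\sigma(t)=1$. Hence $t>1/3$ and $2\sigma(t)-1>1/8$. By (2),

$$\mathsf{Mem}=(1-\eta)(2\sigma(t)-1)\frac dn\ge\frac d{16n}.$$

On the other hand, $\mathsf C^{\rm ld}_\eta=d\ln(1+\eta/4)\le\eta d/4$. ∎

**Proof of (c).** In this proof $\pi$ denotes the usual constant. Put $N=\lceil1/\eta\rceil$, $\tau=\ln(8N)$ and $a^2=\lambda\tau^2N^4/2$. Each of the $d/3$ blocks consists of the points

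$$r_j=a(\cos\psi_j,\sin\psi_j,1),\qquad\psi_j=2\pi j/N,\quad j\in[N],$$

in its own copy of $\mathbb R^3$. Any remaining examples have zero features. All true labels are $+1$. Since $a^2/\lambda$ and $N$ are polynomially bounded in $1/\eta$, we have $\mathsf C^{\rm ld}_\eta=O(d\ln(1/\eta))$.

Suppose that at most one label in a block is flipped. If none is flipped, let $u=(0,0,1)$. If label $i$ is flipped, let $u=(-\cos\psi_i,-\sin\psi_i,\cos^2(\pi/N))$. In both cases $\|u\|^2\le2$, and for every $j$ in the block,

$$\tilde y_j\langle u,r_j\rangle\ge a\sin^2(\pi/N)\ge4a/N^2.$$

At the vector $\tau N^2u/(4a)$, the block's objective is at most $Ne^{-\tau}+1/8=1/4$. The minimizer therefore gives every observed label in the block probability at least $e^{-1/4}>3/4$.

Now fix $i$ in a block. The other $N-1$ labels are all clean with probability at least $(1-\eta)^{1/\eta}\ge1/4$. On this event, flipping label $i$ lowers the probability of predicting $y_i$ by at least $1/2$. Outside this event, the flip cannot raise that probability, by Theorem 4.2. So each of the $dN/3$ block points contributes at least $1/8$ to the sum in (2), and the remaining points contribute zero. Hence

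$$\mathsf{Mem}\ge\frac{(1-\eta)dN}{24n}\ge\frac d{48\eta n}.\qquad∎$$

## 7 Conclusions and open questions

The worst-case memorization gap of a head with description length $C\lesssim\eta n$ has order $\sqrt{C/(\eta n)}$. For logistic probes, randomizing the thresholds gives order $C/(\eta n)$, with $C$ a log-determinant, however the representation was learned.

We ran no new experiments. Theorem II is a statement about rates, and we do not claim that it is numerically non-vacuous for the models BKB studied. The numerical improvement for those models comes from Theorem I.

Two questions remain open. Can $\mathsf C^{\rm ld}_\eta$ be replaced in Theorem II by $O(md)$, or by $O(md\log n)$, uniformly in $\lambda$? And what is the correct exponent for the multinomial softmax? There, a wrong label can move the prediction toward a third class, an effect that the proof of Theorem 4.2 does not control.

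## A Proof of Proposition 5.2

The claimed bound is concave in $\bar\theta^2$, so it suffices to prove it for fixed $(\boldsymbol r,\boldsymbol y)$. Put $\theta_i=Wr_i$, $p_i=\operatorname{softmax}(\theta_i)$ and $a_i=(p_i)_{y_i}$. Let $V=\frac1n\sum_i\operatorname{Var}(a_i)$.

**The predictions have small variance.** Let primes refer to an independent copy of the noise. The optimality condition is $\lambda W=\sum_i(e_{\tilde y_i}-p_i)r_i^\top$. Subtracting its primed copy and pairing with $W-W'$ gives

$$\sum_i\langle\theta_i-\theta_i',p_i-p_i'\rangle\le\sum_i\langle\theta_i-\theta_i',e_{\tilde y_i}-e_{\tilde y_i'}\rangle.$$

The $i$-th term on the left equals $\mathrm{KL}(p_i\|p_i')+\mathrm{KL}(p_i'\|p_i)$, which is at least $4(a_i-a_i')^2$ by Pinsker's inequality. Let $\Theta$ and $\Xi$ be the matrices with rows $\theta_i$ and $e_{\tilde y_i}-\mathbb Ee_{\tilde y_i}$. Taking expectations gives $8nV\le2\,\mathbb E\langle\Theta,\Xi\rangle$.

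Let $P$ be the orthogonal projection onto the column space of the $n\times d$ feature matrix, so that $P\Theta=\Theta$. The rows of $\Xi$ are independent and centered, with expected squared norm at most $2\eta$. Hence $\mathbb E\|P\Xi\|_F^2\le2\eta d$. By Cauchy–Schwarz and $C\ge kd$,

$$V\le\frac{\sqrt{nk\bar\theta^2\cdot2\eta d}}{4n}\le\frac{\bar\theta}2\sqrt{\frac{\eta C}n}.\tag{8}$$

**Small variance sharpens the information bound.** Comparing the objective at $W$ and at $0$ gives $\|W\|_F\le\sqrt{2n\ln(k)/\lambda}$. By the volume bound, this ball has a $1/(nR)$-net of size at most $e^C$. Round $W$ to a nearest net point $\hat W$, and define $\hat a_i$ from $\hat W$ as before. Each softmax coordinate is $1$-Lipschitz, so $|\hat a_i-a_i|\le1/n$.

Let $K_i=\mathrm{KL}(P_{\hat a_i|B_i=1}\|P_{\hat a_i})$. As in BKB's proof, independence of the $B_i$ gives

$$\eta\sum_iK_i\le\sum_iI(\hat W;B_i)\le H(\hat W)\le C.$$

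For a variable $X\in[0,1]$, Bernstein's bound states that $\ln\mathbb Ee^{s(\mathbb EX-X)}\le s^2\operatorname{Var}(X)/(2-2s/3)$ for $0<s<3$. Combining it with the Donsker–Varadhan inequality and optimizing over $s$ yields

$$\mathbb E\hat a_i-\mathbb E[\hat a_i\mid B_i=1]\le\sqrt{2\operatorname{Var}(\hat a_i)K_i}+K_i/3.$$

The standard deviation of $\hat a_i$ exceeds that of $a_i$ by at most $1/n$. Averaging over $i$ and applying Cauchy–Schwarz, we get

$$\mathsf{Mem}(T)\le\frac2n+\Big(\sqrt V+\frac1n\Big)\sqrt{\frac{2C}{\eta n}}+\frac C{3\eta n}\le\sqrt{\frac{2VC}{\eta n}}+\frac{4C}{\eta n},$$

where the last step uses $C\ge1$. Substituting (8) completes the proof. ∎
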